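# A Short Proof of Consistency in Linear Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Kulasekera gave rates of divergence of the penalty under which penalized least squares selects the smallest correct linear model, one for errors with finite variance and one for errors with finite fourth moment. We derive both results from one deterministic inequality and an elementary bound on the mean of one random variable. The argument also removes a hypothesis from the finite variance theorem.

*Key Words:* Information criterion; Nested projections; Penalized least squares.

## 1 Introduction

Suppose that we observe
$$\mathbf y_n=\boldsymbol\mu_n+\mathbf e,\qquad \boldsymbol\mu_n=\mathbf X_n\boldsymbol\beta_n, \tag{1}$$
where $\mathbf X_n$ is a nonrandom $n\times p_n$ matrix of rank $p_n$, and the components $e_1,\dots,e_n$ of $\mathbf e$ are independent draws from a fixed distribution with mean $0$ and variance $\sigma^2\in(0,\infty)$. A model is a nonempty set $\alpha\subset\{1,\dots,p_n\}$. Write $\mathbf M_n(\alpha)$ for the orthogonal projection onto the span of the columns of $\mathbf X_n$ indexed by $\alpha$, and put
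$$\Delta_n(\alpha)=\|\boldsymbol\mu_n-\mathbf M_n(\alpha)\boldsymbol\mu_n\|^2/n .$$
We call $\alpha$ correct when $\Delta_n(\alpha)=0$.

From a given class $\mathcal A_n$ of candidate models, one selects any minimizer $\hat\alpha_n$ of
$$T_{n,\lambda_n}(\alpha)=\frac1n\|\mathbf y_n-\mathbf M_n(\alpha)\mathbf y_n\|^2+\frac{\lambda_n|\alpha|\hat\sigma^2}{n}. \tag{2}$$
Here $\lambda_n>0$ is nonrandom and $\hat\sigma^2\to\sigma^2$ in probability. The selection is consistent if
$$P(\hat\alpha_n=\alpha_n^c)\to1, \tag{3}$$
where $\alpha_n^c$ is the smallest correct candidate.

The growth of $\lambda_n$ needed for (3) depends on the candidate class and on the tails of the errors. Shao (1997) developed a general asymptotic theory for criteria of the form (2), and Zheng and Loh (1997) treated a growing number of ordered covariates. Zhao and Kulasekera (2006), referred to below as ZK, allowed classes in which the models of size at most $k$ together use at most $d_nk$ covariates. Under separation conditions on the incorrect models, their Theorem 4 gives (3) when $d_n\log p_n=o(\lambda_n)$. Their Theorem 7 allows any $\lambda_n\to\infty$ when $d_n$ is bounded and the errors have a fourth moment.

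Later work includes Kim, Kwon and Choi (2012) on high-dimensional designs, Zhang, Liu and Yang (2026) on sub-Weibull errors, and Mendes (2026) on nested nonlinear models with exponential error moments. For the two theorems of ZK we know of no earlier proof other than the original one.

In this note we prove the two theorems together. The main observation is that the random variable which controls overfitting also controls underfitting. The incorrect models then need no probability estimate of their own, and they need not be counted.

The ingredients are not new. The nested projections used below come from ZK, who apply them to overfitting and use dyadic blocks in the fourth moment case. Lemma 1 is a form of the basic inequality familiar from risk bounds for least squares (van de Geer, 2000; Baraud, 2000; Birgé and Massart, 2001). Controlling a monotone sequence along a geometric subsequence, as in Lemma 2, is a classical device, used for example by Etemadi (1981). For ordered families of smoothers more generally, see Kneip (1994).

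Section 2 states the results and compares the argument with that of ZK. The Appendix contains the proofs, which use none of the cited results.

## 2 Main Results

For $k\ge1$, let $U_{n,k}$ be the union of all candidates of size at most $k$. The following assumptions are those of ZK.

**Assumption 1.** There is a correct candidate $\alpha_n^c$ that is contained in every correct candidate. Its size is denoted by $r_n$.

**Assumption 2.** $R=\sup_n r_n<\infty$.

**Assumption 3.** There are numbers $d_n$ with $|U_{n,k}|\le d_nk$ for all $n$ and $k$.

**Assumption 4.** $\tau=E(e_1^4)<\infty$.

Taking $k$ to be the size of any candidate shows that $d_n\ge1$.

Let $\mathbf H_k=\mathbf M_n(U_{n,k})$, with $\mathbf H_k=\mathbf 0$ if $U_{n,k}$ is empty. The ranges of these projections increase with $k$ and are constant for $k\ge p_n$. Define
$$Z_n=\sup_{k\ge1}\frac{\|\mathbf H_k\mathbf e\|^2}{k}=\max_{1\le k\le p_n}\frac{\|\mathbf H_k\mathbf e\|^2}{k}.$$
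The first lemma holds for every realization of the errors.

**Lemma 1.** *Under Assumption 1,*
$$\tfrac12\,n\Delta_n(\hat\alpha_n)+\lambda_n\hat\sigma^2\big(|\hat\alpha_n|-r_n\big)\le2\big(|\hat\alpha_n|+r_n\big)Z_n. \tag{4}$$

When $Z_n$ is small relative to $\lambda_n$, inequality (4) forces $|\hat\alpha_n|\le r_n$ and then bounds $n\Delta_n(\hat\alpha_n)$ by a multiple of $\lambda_n$. It remains to find the size of $Z_n$.

**Lemma 2.** *Under Assumption 3,*
$$EZ_n\le2\sigma^2d_n(2+\log_2p_n). \tag{5}$$
*If Assumption 4 also holds, then*
$$EZ_n\le12\sqrt\tau\,d_n. \tag{6}$$

The two lemmas lead to the main result, in which a minimum over the empty set is $+\infty$.

**Theorem 3.** *Let Assumptions 1, 2 and 3 hold, and let*
$$\delta_n=\min\{n\Delta_n(\alpha):\ \alpha\in\mathcal A_n\text{ is incorrect and }|\alpha|\le r_n\}$$
*satisfy*
$$\delta_n/\lambda_n\to\infty. \tag{7}$$
*Then $P(\hat\alpha_n=\alpha_n^c)\to1$ in each of the following cases:*

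*(a) $d_n\log p_n/\lambda_n\to0$;*

*(b) Assumption 4 holds and $d_n/\lambda_n\to0$.*

**Remark 1.** Condition (7) is condition (9) of ZK. Case (a) is their Theorem 4 without their additional hypothesis (8), namely $\delta_n/d_n^{r_n}\to\infty$. Case (b) with bounded $d_n$ is their Theorem 7.

**Remark 2.** ZK prove their Theorem 4 in four steps. They dominate the normalized projections by a weighted sum of projection increments, and they bound its trace by summation by parts. They then split underfitting into three events, with union bounds over the maximal incorrect models, and finally they count those models. The count is the source of their additional hypothesis. Their Theorem 7 requires a further lemma, involving a second family of dominating matrices, three conditions on a sequence of blocks, and an inequality of Whittle (1960).

Here (4) covers all candidates at once, so the separate underfitting analysis and the count disappear. The monotonicity of $\|\mathbf H_k\mathbf e\|$ in $k$ replaces both matrix constructions and the summation by parts. The two cases differ only by one variance calculation.

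The next statement is not needed for Theorem 3. It follows by applying (6) to a truncation of the errors and (5) to the remainder.

**Corollary 4.** *In Theorem 3, case (a) may be replaced by the conditions $d_n/\lambda_n\to0$ and $d_n\log p_n=O(\lambda_n)$.*

**Example 1.** Let the candidates be the sets $\{1,\dots,k\}$, $k\le p_n$, so that $d_n=1$, and suppose that Assumptions 1 and 2 and (7) hold. Since $p_n\le n$, Corollary 4 shows that the BIC penalty $\lambda_n=\log n$ is consistent under finite variance alone. The two theorems of ZK give this when $\log p_n=o(\log n)$ or when the fourth moment is finite.

**Example 2.** Let $p_n=\lfloor n^{1/2}\rfloor$, $\mathbf X_n'\mathbf X_n=n\mathbf I$ and $\boldsymbol\beta_n=(1,1,1,0,\dots,0)'$, and let every model be a candidate. Then $r_n=3$, $\delta_n=n$, and the smallest admissible $d_n$ is $p_n$. Case (a) gives consistency for $\lambda_n=n^{2/3}$. Here $\delta_n/d_n^{r_n}\to0$, so the hypothesis removed in Remark 1 does not follow from the others.

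## 3 Appendix

**Proof of Lemma 1**

Put $\mathbf v=\mathbf M_n(\hat\alpha_n)\mathbf y_n-\boldsymbol\mu_n$ and $k=|\hat\alpha_n|+r_n$. Both $\hat\alpha_n$ and $\alpha_n^c$ are subsets of $U_{n,k}$, so $\mathbf H_k\mathbf v=\mathbf v$.

The residual sum of squares of $\hat\alpha_n$ is $\|\mathbf e-\mathbf v\|^2$, and that of $\alpha_n^c$ is $\|\mathbf e-\mathbf M_n(\alpha_n^c)\mathbf e\|^2\le\|\mathbf e\|^2$. Hence $T_{n,\lambda_n}(\hat\alpha_n)\le T_{n,\lambda_n}(\alpha_n^c)$ gives
$$\|\mathbf v\|^2+\lambda_n\hat\sigma^2\big(|\hat\alpha_n|-r_n\big)\le2\mathbf v'\mathbf e=2\mathbf v'\mathbf H_k\mathbf e\le\tfrac12\|\mathbf v\|^2+2\|\mathbf H_k\mathbf e\|^2 .$$
Now $\|\mathbf H_k\mathbf e\|^2\le kZ_n$. Also $\|\mathbf v\|^2\ge n\Delta_n(\hat\alpha_n)$, because $n\Delta_n(\hat\alpha_n)$ is the squared distance from $\boldsymbol\mu_n$ to the range of $\mathbf M_n(\hat\alpha_n)$. This proves (4). $\square$

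**Proof of Lemma 2**

Let $Y_j=2^{-j}\|\mathbf H_{2^j}\mathbf e\|^2$ for $0\le j\le\lceil\log_2p_n\rceil$. Every $k\le p_n$ satisfies $k\le2^j<2k$ for one of these $j$, and $\|\mathbf H_k\mathbf e\|$ is nondecreasing in $k$. Therefore
$$Z_n\le2\max_jY_j,\qquad EY_j=2^{-j}\sigma^2\operatorname{tr}\mathbf H_{2^j}\le\sigma^2d_n .$$
Bounding the maximum by the sum gives (5).

Now let Assumption 4 hold. The variables $e_i^2$ and $e_ie_l$ $(i<l)$ are pairwise uncorrelated, and $\sigma^4\le\tau$. So for any orthogonal projection $\mathbf H=(h_{il})$,
$$\operatorname{Var}(\mathbf e'\mathbf H\mathbf e)=(\tau-\sigma^4)\sum_ih_{ii}^2+2\sigma^4\sum_{i\ne l}h_{il}^2\le2\tau\sum_{i,l}h_{il}^2=2\tau\operatorname{tr}\mathbf H .$$
Thus $\operatorname{Var}Y_j\le2\tau d_n2^{-j}$. Since $\max_jY_j\le\sigma^2d_n+\sum_j|Y_j-EY_j|$ and $d_n\ge1$,
$$EZ_n\le2\sigma^2d_n+2\sum_{j\ge0}\sqrt{2\tau d_n2^{-j}}\le2\sigma^2d_n+10\sqrt{\tau d_n}\le12\sqrt\tau\,d_n.\qquad\square$$

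**Proof of Theorem 3**

If $p_n=1$ there is only one candidate, so we may assume $p_n\ge2$. In both cases Lemma 2 gives $EZ_n/\lambda_n\to0$. By Markov's inequality and the consistency of $\hat\sigma^2$, the event
$$2(2R+1)Z_n<\lambda_n\hat\sigma^2\le2\lambda_n\sigma^2$$
has probability tending to one. We work on this event.

If $m=|\hat\alpha_n|-r_n$ were at least $1$, then (4) would give
$$\lambda_n\hat\sigma^2\le2(1+2r_n/m)Z_n\le2(2R+1)Z_n,$$
a contradiction. Hence $|\hat\alpha_n|\le r_n$, and (4) now gives
$$n\Delta_n(\hat\alpha_n)\le2R\lambda_n\hat\sigma^2+8RZ_n\le4(R+1)\sigma^2\lambda_n .$$
By (7), the right side is less than $\delta_n$ for all large $n$. So $\hat\alpha_n$ is a correct candidate of size at most $r_n$, and Assumption 1 yields $\hat\alpha_n=\alpha_n^c$. $\square$

**Proof of Corollary 4**

By the preceding proof, it suffices to show that $EZ_n/\lambda_n\to0$. Fix $K>0$ and write $\mathbf e=\mathbf u+\mathbf w$, where
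$$u_i=e_i1\{|e_i|\le K\}-E\big(e_i1\{|e_i|\le K\}\big).$$
Each of $\mathbf u$ and $\mathbf w$ has independent, identically distributed components with mean zero. Moreover $|u_i|\le2K$ and $Ew_i^2\le\eta_K$, where $\eta_K=E(e_1^21\{|e_1|>K\})$.

We have $\|\mathbf H_k\mathbf e\|^2\le2\|\mathbf H_k\mathbf u\|^2+2\|\mathbf H_k\mathbf w\|^2$. The proof of Lemma 2 does not require a positive variance, so we may apply (6) to $\mathbf u$ and (5) to $\mathbf w$. This gives
$$EZ_n\le96K^2d_n+4\eta_Kd_n(2+\log_2p_n).$$
Hence $\limsup_nEZ_n/\lambda_n\le C\eta_K$ for a constant $C$ that does not depend on $K$. Finally, $\eta_K\to0$ as $K\to\infty$. $\square$
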